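\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bth}{\bar\theta}
\numberwithin{equation}{section}

\title{Which Fisher Does a Mini-Batch Optimizer See?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In overparameterized regression, preconditioning with the population Fisher changes the generalization error, while preconditioning with the sample Fisher does not. Practical optimizers apply nonlinear maps to mini-batch gradients from a fixed training set, and it has been unclear on which side they fall. We prove that they fall on the population side. For Gaussian inputs in the proportional limit, \emph{every} odd Lipschitz optimizer with fading memory, run for many epochs at batch size $1\ll b\ll n$, stays within vanishing distance of full-batch gradient descent with a deterministic preconditioner. This preconditioner is the linear response of the optimizer to Gaussian noise with the population covariance. The result holds for least squares and for neural networks of fixed width. For least squares it gives the interpolant and the exact risk reached by Adam, Shampoo, Muon and Kronecker-factored natural gradient. It also separates structured from exact second-order methods, and shows that no optimizer in the class can exploit a sparse prior on the teacher.
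\end{abstract}

\section{Introduction}

Optimizers for large models are commonly viewed as gradient descent (GD) on a training loss $L$ with a preconditioner,
\begin{equation}\label{eq:pgd}
\theta_{t+1}=\theta_t-\eta P(t)\nabla L(\theta_t).
\end{equation}
When there are more parameters than samples, $P$ decides which minimizer is reached. Amari et al.~\cite{amari} computed the resulting risk in least squares for a fixed $P$, and found that it matters where $P$ comes from. Natural gradient descent (NGD), which inverts the \emph{population} Fisher, has the smallest variance. Inverting the \emph{sample} Fisher only reproduces the GD solution.

They closed with two questions. What is the generalization error of adaptive gradient methods in this setting? And do methods that fit a diagonal or Kronecker model of the Fisher differ from those that use the exact sample Fisher? The difficulty is that these methods do not have the form \eqref{eq:pgd} with a fixed $P$. Their updates are nonlinear in noisy gradients, they depend on the labels, and they reuse the same inputs many times. For Adam with fixed decay rates, the second-moment estimate does not even concentrate.

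We answer both questions for mini-batch training, through one theorem that assumes no coordinatewise, spectral or convex structure of the optimizer.
\begin{enumerate}
\item \textbf{Reduction to a Population Preconditioner.} The iterates track \eqref{eq:pgd} in Euclidean norm, with an explicit $P(t)$ that does not depend on the training sample (Section~\ref{sec:dyn}).
\item \textbf{Exact Risk.} For an optimizer that is insensitive to the scale of the gradients, training ends at the minimum $\|\cdot\|_{P^{-1}}$ norm interpolant, whose risk has a closed form. For Adam, $P=\diag(\Sigma)^{-1/2}$, where $\Sigma$ is the population covariance (Section~\ref{sec:risk}).
\item \textbf{What Adaptivity Buys.} When their structure matches $\Sigma$, structured methods reduce the variance, down to that of NGD, with no unlabeled data. However, the risk of every optimizer in our class depends on the teacher prior only through its covariance (Sections~\ref{sec:var} and~\ref{sec:bias}).
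\end{enumerate}
Section~\ref{sec:nn} applies the reduction to networks whose features move during training. All proofs are in Appendix~\ref{sec:proof}.

\section{Background and Related Works}

\paragraph{Implicit Bias of Adaptive Methods.}
Wilson et al.~\cite{wilson} built an example on which adaptive methods generalize worse than GD. On separable data, full-batch Adam \cite{adam} and Muon \cite{muon} maximize the $\ell_\infty$ and spectral-norm margins \cite{zhang,fan}. Baek, Song and Yun \cite{baek} showed that per-sample Adam can lose this bias. For a proxy of Adam as $\beta_2\to1$, and assuming convergence in direction, they describe the limit by a data-dependent fixed point. In regression, Ghane, Akhtiamov and Hassibi \cite{ghane} identify the limit of updates that preserve the span of the data. For other full-batch nonlinear updates they bound the distance to the GD solution. These works do not give the risk.

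\paragraph{High-Dimensional Analysis of Stochastic Optimizers.}
That noise linearizes a nonlinearity is an old idea, and our formula \eqref{eq:P} is a Bussgang gain \cite{bussgang}. It underlies the diffusion models of Adam and signSGD at fixed dimension \cite{malladi,compagnoni}. The closest results to ours are the high-dimensional risk curves for signSGD of Xiao et al.~\cite{xiao}, in which $\diag(\Sigma)^{-1/2}$ already appears, and the deterministic equivalent for Muon of Paquette et al.~\cite{paquette}. Both concern specific optimizers with fresh samples at every step, so sample and population quantities need not be distinguished. Multi-pass limits are known for SGD, whose update is linear in the gradient \cite{fanwang,nishiyama}, and for a bounded number of steps with batches proportional to $n$ \cite{gerbelot}. Our main new step is to show that mini-batch noise from a reused training set can be replaced by population noise, simultaneously at all parameter values. It combines Hoeffding's decomposition \cite{hoeffding} with Gaussian conditioning, as used in \cite{bolthausen}.

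\section{Asymptotic Dynamics of Mini-Batch Optimizers}\label{sec:dyn}

Fix $m\ge1$. The student $\theta$ and the teacher $\theta^*$ are $d\times m$ matrices, treated as vectors when a preconditioner acts on them. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $X\in\R^{n\times d}$ for the matrix with rows $x_i^\top$. The training loss is
\[
L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta^\top x_i,\ \theta^{*\top}x_i,\ \varepsilon_i),\qquad \varepsilon_i\overset{\rm iid}{\sim}N(0,1).
\]
Let $\psi$ be the gradient of $\ell$ in its first argument. Let $R(\theta)\in\R^{n\times m}$ have rows $r_i^\top$, where $r_i=\psi(\theta^\top x_i,\theta^{*\top}x_i,\varepsilon_i)$ is the error signal of sample $i$. Then $\nabla L(\theta)=X^\top R(\theta)/n$.
\begin{itemize}
\item \textbf{(A1) Proportional Limit:} $d/n\to\gamma\in(0,\infty)$, and the $x_i$ are i.i.d.\ $N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
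\item \textbf{(A2) Loss and Prior:} $\psi$ is $\kappa$-Lipschitz in all its arguments and $\|\psi(0)\|\le\kappa$. The initialization and teacher are $(\theta_0,\theta^*)=d^{-1/2}\Gamma(z)$, where $\Gamma$ is odd and $\kappa$-Lipschitz and $z$ is a standard Gaussian vector. The variables $X,z,\varepsilon$ are independent.
\end{itemize}
At step $t$ we draw $b$ indices $i_{t,1},\dots,i_{t,b}$ uniformly with replacement, and update
\begin{equation}\label{eq:alg}
\xi_t=\frac1{\sqrt b}\sum_{j=1}^b x_{i_{t,j}}\,r_{i_{t,j}}(\theta_t)^\top,\qquad
\theta_{t+1}=\theta_t-\frac{\eta}{\sqrt b}\,\Phi(\xi_t,\xi_{t-1},\dots),
\end{equation}
with $\xi_t=0$ for $t<0$. Thus $\xi_t$ is $\sqrt b$ times the mini-batch gradient, and has entries of order one. The deterministic map $\Phi$ is the optimizer.
\begin{itemize}
\item \textbf{(A3) Odd Optimizer with Fading Memory:} $\Phi(-\xi)=-\Phi(\xi)$, and for constants $L_\Phi$ and $\beta\in(0,1)$,
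\[
\|\Phi(\xi_0,\xi_1,\dots)-\Phi(\xi_0',\xi_1',\dots)\|\le L_\Phi\sum_{k\ge0}\beta^k\|\xi_k-\xi_k'\|.
\]
\item \textbf{(A4) Batch Size and Step Size:} $\delta:=\dfrac1b+\dfrac bn+\dfrac{\eta n}{b}\le\exp(-(\log n)^{2/3})$.
\end{itemize}
In the arguments of $\Phi$, the index $k$ is the lag. A run of $1/\eta$ steps lasts $b/(\eta n)$ epochs. So (A4) holds if $n^c\le b\le n^{1-c}$ and this number of epochs is at least $n^c$, for any fixed $c>0$.

\subsection{The Trajectory: Only the Population Fisher Matters}

For a positive definite $m\times m$ matrix $S$, let $\zeta_0,\zeta_1,\dots$ be independent centered Gaussians with covariance $F=S\otimes\Sigma$. In least squares, $F$ is the population Fisher up to a scalar. Define the \emph{effective preconditioner}
\begin{equation}\label{eq:P}
P_\Phi(S)=\sum_{k\ge0}\E\big[\Phi(\zeta_0,\zeta_1,\dots)\,\zeta_k^\top\big]F^{-1}.
\end{equation}
By Gaussian integration by parts, the $k$th term is the expected Jacobian of $\Phi$ in lag $k$. Its operator norm is therefore at most $L_\Phi\beta^k$. We compare \eqref{eq:alg} with the full-batch iteration
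\begin{equation}\label{eq:ref}
\bth_{t+1}=\bth_t-\eta P_\Phi(S_t)\nabla L(\bth_t),\qquad S_t=\frac1n\E\big[R(\bth_t)^\top R(\bth_t)\big],\qquad\bth_0=\theta_0.
\end{equation}
The expectation is over $(X,z,\varepsilon)$, so the preconditioners in \eqref{eq:ref} are determined before the training set is drawn.

\begin{theo}\label{th:main}
Assume (A1--3) and $\delta\le1$. Fix $T,s>0$, and let $t_\circ$ be the smaller of $\lfloor T/\eta\rfloor$ and the first $t$ with $\lambda_{\min}(S_t)<s^2$. There is $C=C(\gamma,\kappa,m,L_\Phi,\beta,T,s)$ such that, for all large $n$,
\[
\E\min\Big\{1,\ \max_{t\le t_\circ}\|\theta_t-\bth_t\|\Big\}\le e^{C\sqrt{\log n}}\sqrt\delta .
\]
In particular, under (A4), $\max_{t\le t_\circ}\|\theta_t-\bth_t\|\to0$ in probability.
\end{theo}

For comparison, $\bth_t$ typically travels a distance of order one. The appearance of $\Sigma$ is not a consequence of covariance estimation. In overparameterized least squares the true mini-batch noise lies in the $n$-dimensional span of the data, and its covariance is far from every multiple of $\Sigma$.

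The proof rests on two facts. First, one sample has little influence on the Jacobian of $\Phi$ at a batch. As a result, the expected update depends on $X$ essentially only through the full gradient $X^\top R/n$. The exceptional probability is so small that this holds for all $R$ at once, which removes the problem of data reuse (Lemma~\ref{lem:replace}). Second, the full gradient is small relative to the noise and has no preferred direction. The Poincar\'e inequality then forces any Lipschitz optimizer to respond to it linearly (Lemma~\ref{lem:linear}).

\begin{remark}
Some condition on the teacher is needed. Adam moves each coordinate by $O(T/\sqrt b)$ in total, so it cannot track \eqref{eq:ref} in least squares when $\theta^*$ is a coordinate vector. Assumption (A2) allows Gaussian priors of bounded covariance, and also sparse priors with any fixed fraction of nonzero entries.
\end{remark}

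\subsection{The Effective Preconditioner of Common Optimizers}

Let $m=1$ and write $S=\rho^2$. Fix a damping $\lambda>0$, an exponent $p\in[1/4,1]$, and decay rates $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$. Put $a_k=(1-\beta_1)\beta_1^k$, $\tilde a_k=(1-\beta_2)\beta_2^k$ and $M=\sum_ka_k\xi_k$. For the last two families below, $x$ and $\theta$ are reshaped into $d_1\times d_2$ matrices, and $d_1/d_2$ has a limit in $(0,\infty)$.
\begin{itemize}
\item \textbf{Diagonal:} $\Phi=M/(\sqrt v+\lambda)^{2p}$ entrywise, with $v=\sum_k\tilde a_k\xi_k^2$. Adam is $p=1/2$, and $p=1$ is a diagonal natural gradient.
\item \textbf{Kronecker:} $\Phi=A^{-p}MB^{-p}$, with $A=\lambda I+d_2^{-1}\sum_k\tilde a_k\xi_k\xi_k^\top$ and $B=\lambda I+d_1^{-1}\sum_k\tilde a_k\xi_k^\top\xi_k$. Shampoo \cite{shampoo} with moving averages is $p=1/4$, and $p=1$ is a Kronecker-factored natural gradient in the spirit of \cite{kfac}.
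\item \textbf{Muon:} $\Phi=(\lambda I+MM^\top/d_2)^{-1/2}M$, the damped orthogonalization of the momentum.
\end{itemize}
Let $J\subset(0,\infty)$ be a compact interval. We say that $\Phi$ has \emph{shape $P$ up to $\nu$ on $J$} if, for all large $n$,
\[
\sup_{\rho\in J}\big\|P_\Phi(\rho^2)/h(\rho)-P\big\|_\op\le\nu
\]
for some scalars $h(\rho)$ that are bounded above and below by positive constants independent of $n$.

\begin{prop}\label{prop:ex}
All three families satisfy (A3). For any $J$ and $\nu>0$, they have the following shapes up to $\nu$ on $J$, once $\lambda$ is small enough.
\begin{itemize}
\item[(a)] Diagonal: $P=\diag(\Sigma)^{-p}$, for any fixed $\beta_1,\beta_2$.
\item[(b)] Kronecker: $P\theta=\Sigma_L^{-p}\theta\,\Sigma_R^{-p}$, where $\Sigma_L=\E[xx^\top]/d_2$ and $\Sigma_R=\E[x^\top x]/d_1$, provided $\beta_2$ is close enough to $1$ given $\lambda$. If $\Sigma$ is a Kronecker product, then $P\propto\Sigma^{-p}$.
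\item[(c)] Muon, if $\Sigma$ is a Kronecker product and $\lim d_1/d_2<1$: $P=\sqrt{d_2}\,\E\nabla^2\|x\|_*$, where $\|\cdot\|_*$ is the nuclear norm.
\end{itemize}
Each $P$ is symmetric, with spectrum in a compact subset of $(0,\infty)$ that depends only on $\kappa$ and $\lim d_1/d_2$.
\end{prop}

\section{Asymptotic Risk at Interpolation}\label{sec:risk}

We now take overparameterized least squares: $m=1$, $\gamma>1$, $\theta_0=0$, $y=X\theta^*+\sigma\varepsilon$ and $R(\theta)=X\theta-y$. Write $\Sigma_\theta=d\,\E[\theta^*\theta^{*\top}]$. The risk is $\mathcal R(\theta)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2$, and the minimum $\|\cdot\|_{P^{-1}}$ norm interpolant is $\hat\theta_P=PX^\top(XPX^\top)^{-1}y$.

Let $Q=(I+\vartheta\,\Sigma^{1/2}P\Sigma^{1/2})^{-1}$, where $\vartheta>0$ solves $\tr(I-Q)=n$. Define the bias and variance by
\[
\mathcal B(P)=\frac{\tr(\Sigma^{1/2}\Sigma_\theta\Sigma^{1/2}Q^2)}{d\,(1-\pi_P)},\qquad
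\mathcal V(P)=\frac{\sigma^2\pi_P}{1-\pi_P},\qquad \pi_P=\frac1n\tr\big[(I-Q)^2\big].
\]
We stop at the first step $t_s$ at which $\|X\theta_t-y\|\le s\sqrt n$. Put $\rho_+=1+\sqrt{\sigma^2+\kappa^3}$.

\begin{theo}\label{th:risk}
Assume (A1--4) and fix $s\in(0,1)$. Let $P$ be symmetric with spectrum in $[1/\kappa',\kappa']$, and let $\Phi$ have shape $P$ up to $\nu\le1/(2\kappa')$ on $[s/2,\rho_+]$. Then, with probability tending to one, $t_s<\infty$ and
\[
\|\theta_{t_s}-\hat\theta_P\|+\big|\mathcal R(\theta_{t_s})-\mathcal B(P)-\mathcal V(P)\big|\le C(s+\nu),
\]
where $C$ depends only on $\gamma,\kappa,\kappa'$.
\end{theo}

By Proposition~\ref{prop:ex}, both $s$ and $\nu$ can be made arbitrarily small. So the implicit bias of mini-batch Adam in this regime is the weighted Euclidean norm $(\sum_j\Sigma_{jj}^{1/2}\theta_j^2)^{1/2}$, whatever its decay rates. On standardized features it selects the same interpolant as GD, even when the features are correlated.

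\subsection{The Variance Term: Structured Methods Reach NGD}\label{sec:var}

Methods that invert the exact damped sample Fisher keep their iterates in the span of the training inputs \cite{amari}. The next result proves the separation between these and structured methods that was suggested in \cite[Section 6]{amari}.

\begin{coro}\label{cor:sep}
Assume (A1--4) and $\sigma>0$, and let the spectral distribution of $\Sigma$ converge to a law that is not a point mass. Then $V_p=\lim\mathcal V(\Sigma^{-p})$ is strictly decreasing on $[0,1]$, and $V_1=\sigma^2/(\gamma-1)$. Up to the error in Theorem~\ref{th:risk}, the variance term at time $t_s$ equals
\begin{itemize}
\item[(a)] $V_p$, for the diagonal family if $\Sigma$ is diagonal, and for the Kronecker family if $\Sigma$ is a Kronecker product;
\item[(b)] $V_0$, for every method that stays in the span of the training inputs and reaches the tolerance $s$.
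\end{itemize}
\end{coro}

The value $V_1$ is the variance of NGD, which is the minimum over fixed preconditioners \cite[Theorem 1]{amari}. In these structured cases Shampoo, Adam and the structured natural gradients sit at the points $1/4$, $1/2$ and $1$ of the geometric path $\Sigma^{-p}$ from GD to NGD. In particular, for diagonal $\Sigma$ as in the corollary, Adam beats GD once the label noise is large enough.

\subsection{The Bias Term: No Adaptation to the Teacher}\label{sec:bias}

One might hope that a nonlinear optimizer can use structure in the teacher that a fixed preconditioner cannot. The following result excludes this for the whole class (A3).

\begin{coro}\label{cor:noadapt}
Assume (A1--4). The curve $t\mapsto\E\mathcal R(\bth_t)$ depends on the prior only through $\Sigma_\theta$, and $\max_{t\le t_\circ}|\mathcal R(\theta_t)-\E\mathcal R(\bth_t)|\to0$ in probability. If $\Sigma=\Sigma_\theta=I$, then
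\[
\min_{t\le t_\circ}\mathcal R(\theta_t)\ge1-1/\gamma-o_P(1).
\]
\end{coro}

For example, let $\sigma=0$ and let the entries of $\theta^*$ be rescaled soft-thresholded Gaussians. For a high enough fixed threshold, $\ell_1$ minimization recovers $\theta^*$ exactly with high probability \cite{candes}. Every optimizer in our class has limiting risk at least $1-1/\gamma$, even one designed with knowledge of the prior.

\section{Neural Networks}\label{sec:nn}

Consider $f_\theta(x)=\sum_{j=1}^mo_j\tanh(\theta_j^\top x)$, with fixed output weights $o_j$ and Gaussian initialization and teacher as in (A2). Use the squared loss, with labels that are a bounded Lipschitz function of $(\theta^{*\top}x,\varepsilon)$. Then $\psi$ is Lipschitz, so Theorem~\ref{th:main} applies without linearizing the network. Let $z_k$ be i.i.d.\ $N(0,1)$ and $\bar v=\sum_k\tilde a_kz_k^2$.

\begin{coro}\label{cor:nn}
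Under (A1) and (A4), mini-batch Adam on this network tracks, up to time $t_\circ$, full-batch GD in which the weight from input $i$ to neuron $j$ has the deterministic learning rate
\[
\eta\sum_{k\ge0}a_k\,\E\frac{z_k^2}{\sqrt{\Sigma_{ii}(S_t)_{jj}\,\bar v}+\lambda}.
\]
\end{coro}

As $\lambda\to0$, this rate becomes proportional to $\Sigma_{ii}^{-1/2}(S_t)_{jj}^{-1/2}$. Adam then amounts to a fixed rescaling of the inputs and one learning-rate schedule per neuron.

\section{Discussion and Conclusion}

We have shown that a broad class of nonlinear mini-batch optimizers reduces to preconditioners computed from the population covariance. The fixed-preconditioner theory of \cite{amari} therefore describes adaptive methods that it appeared to exclude.

The proof uses Gaussian inputs, fixed width and sampling with replacement. It covers the sign and polar maps only through their damped versions, and it does not cover AdaGrad, whose memory does not fade. It makes no claim for bounded $b$ or for $b$ proportional to $n$. Finally, with a bounded number of epochs the sampling noise no longer averages out, and a nonlinear optimizer can push it into the null space of $X$. Computing this additional term in the risk for general $\Phi$ is a natural next step.

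\appendix
\section{Proofs and Derivations}\label{sec:proof}

Throughout, $n$ is large, and $C,c$ are positive constants independent of $n,b,\eta$. We use Gaussian integration by parts and the following standard facts.
\begin{itemize}
\item \emph{Concentration and Poincar\'e.} A $1$-Lipschitz real function $f$ of a standard Gaussian vector satisfies $\mathbb P(|f-\E f|>u)\le2e^{-u^2/2}$. A vector-valued Lipschitz $f$ satisfies $\E\|f-\E f\|^2\le\E\|Df\|^2$.
\item \emph{Kirszbraun.} A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
\item \emph{Singular values.} With probability $1-e^{-cn}$, $\|X\|_\op\le C\sqrt n$, and also $XX^\top\succeq cnI$ if $\gamma>1$.
\item \emph{Square roots.} If $A\succeq0$ and $S\succeq s^2I$, then $\|A^{1/2}-S^{1/2}\|\le\|A-S\|/s$.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:main}}

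\subsubsection{Setup}

Let $K=\lceil10\log n/\log(1/\beta)\rceil$. Obtain $\Phi^\circ(\xi_0,\dots,\xi_{K-1})$ from $\Phi$ by setting the lags $k\ge K$ to zero and convolving with $N(0,n^{-12}I)$. This map is smooth and odd, and its Jacobian in lag $k$ satisfies $\|D_k\Phi^\circ\|_\op\le L_\Phi\beta^k$. Moreover,
\begin{equation}\label{eq:trunc}
\|\Phi(\xi)-\Phi^\circ(\xi_0,\dots,\xi_{K-1})\|\le n^{-5}+L_\Phi\sum_{k\ge K}\beta^k\|\xi_k\|.
\end{equation}
Use \eqref{eq:trunc} for the terms $k<K$ of \eqref{eq:P}, and the bound $L_\Phi\beta^k$ for the others. This gives $\|P_\Phi(S)-P_{\Phi^\circ}(S)\|_\op\le n^{-4}$ whenever $s^2I\preceq S\preceq CI$.

For $R\in\R^{n\times m}$ and a batch in which sample $i$ appears $N_i$ times, put $w(R)=b^{-1/2}\diag(N)R$. The scaled gradient is $X^\top w(R)$. Write $\E_B$ for expectation over batches only. We have $\E_Bw(R)=\sqrt b\,R/n$ and $\E_BN_i^2\le2b/n$, so
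\begin{equation}\label{eq:second}
\E_B\|X^\top w(R)\|^2\le C\|R\|^2\qquad\text{whenever }\|X\|_\op\le C\sqrt n.
\end{equation}
With $w_0,\dots,w_{K-1}$ formed from $R$ and independent batches, define the drift
\[
\mathcal D(R)=b^{-1/2}\,\E_B\Phi^\circ(X^\top w_0,\dots,X^\top w_{K-1}).
\]
The large rows of $R$ are measured by
\[
\tau(R)=\Big(\frac1n\sum_i(\|r_i\|-\log n)_+^2\Big)^{1/2},\qquad\chi(R)=\frac{\log n}{\sqrt b}+\tau(R).
\]
Note that $\tau$ is $n^{-1/2}$-Lipschitz.

Finally, let $G\succeq0$ have $m\times m$ blocks $G_{jk}$, $0\le j,k<K$. Let $(\zeta_0',\dots,\zeta_{K-1}')$ be centered Gaussian with covariance $G\otimes\Sigma$. Define
\[
H_G(\mu)=\E\Phi^\circ(\mu+\zeta_0',\dots,\mu+\zeta_{K-1}'),\qquad
\Delta_l=\sum_{j,k\le l}\|G_{jk}-1_{j=k}S\|,\qquad\Delta(G,S)=\sum_{l<K}\beta^l\Delta_l.
\]
The map $H_G$ is odd and $C$-Lipschitz.

\subsubsection{The reference trajectory}

Let $\omega=(X\Sigma^{-1/2},z,\varepsilon)$, a standard Gaussian vector. Let $\iota$ flip the signs of its first two components. Since $\Gamma$ is odd, Poincar\'e gives $\E\|(\theta_0,\theta^*)\|^2\le C$. Hence the $\iota$-invariant event
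\[
\Omega=\big\{\|X\|_\op\le C\sqrt n,\ \ \|\varepsilon\|\le C\sqrt n,\ \ \|\theta_0\|+\|\theta^*\|\le C\big\}
\]
has probability at least $1-e^{-cn}$. Write $\bar R_t=R(\bth_t)$.

\begin{lemm}\label{lem:ref}
For each $t\le t_\circ$ the following hold.
\begin{itemize}
\item[(a)] On $\Omega$, the quantities $\bth_t$, $\bar R_t/\sqrt n$ and $\nabla L(\bth_t)$ have norm at most $C$ and are $C/\sqrt n$-Lipschitz in $\omega$.
\item[(b)] On $\Omega$, $\nabla L(\bth_t)$ equals a globally $C/\sqrt n$-Lipschitz map $g_t(\omega)$ with $g_t\circ\iota=-g_t$ and $\E\|g_t\|^2\le C$.
\item[(c)] $S_t\preceq CI$, and $\E\|\bar R_t^\top\bar R_t/n-S_t\|+\E\tau(\bar R_t)\le C/\sqrt n$.
\end{itemize}
\end{lemm}

\begin{proof}
The preconditioners in \eqref{eq:ref} have bounded operator norm and $\psi$ is Lipschitz. So Gronwall's inequality gives
\[
\|\bth_t\|+\|\bar R_t\|/\sqrt n\le C\big(1+\|\theta_0\|+\|\theta^*\|+\|\varepsilon\|/\sqrt n\big)\,e^{C\|X\|_\op^2/n}.
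\]
The right side is bounded on $\Omega$. It also has a bounded fourth moment, because $\|X\|_\op/\sqrt n$ has bounded mean and Gaussian fluctuations of order $n^{-1/2}$. Therefore $S_t\preceq CI$, and $\Omega^c$ contributes at most $Ce^{-cn}$ to $S_t$ and to the expectations in (c).

For two points $\omega,\omega'\in\Omega$, the differences of $\bar R_t/\sqrt n$ and of $\nabla L(\bth_t)$ are at most $C\|\omega-\omega'\|/\sqrt n+C\|\bth_t-\bth_t'\|$. The preconditioners are the same at both points. Gronwall's inequality now proves (a).

By induction, $\iota$ flips the sign of $\bth_t$, fixes $\bar R_t$, and flips the sign of $\nabla L(\bth_t)$. Take a Kirszbraun extension $\hat g$ of $\nabla L(\bth_t)$ from $\Omega$, and put $g_t=(\hat g-\hat g\circ\iota)/2$. It has mean zero, so $\E\|g_t\|^2\le Cdm/n$ by Poincar\'e. This proves (b).

The matrix $\bar R_t^\top\bar R_t/n$ is $C/\sqrt n$-Lipschitz on $\Omega$. Poincar\'e, applied to its extension, bounds the first expectation in (c). Each row of $\bar R_t$ is $C$-Lipschitz on $\Omega$, and has second moment $\tr S_t\le C$ by exchangeability of the samples. So the norm of its extension has bounded median and subgaussian tails. This gives $\E[\tau(\bar R_t)^21_\Omega]\le Ce^{-c\log^2n}$.
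\end{proof}

\subsubsection{Replacing sample noise by population noise}

Choose $C_0$ so that $\|R(\theta)\|\le C_0\sqrt n$ on $\Omega$ whenever $\|\theta-\bth_t\|\le1$ for some $t\le t_\circ$. Let $\mathcal N$ be a $(1/n)$-net of the ball $\{\|R\|\le C_0\sqrt n\}$, of size at most $e^{Cn\log n}$. For $R\in\mathcal N$, let $\Pi$ be the orthogonal projection onto the column space of $R$, and put
\[
q_k=(I-\Pi)w_k,\qquad G_{jk}=q_j^\top q_k.
\]
This $G$ depends only on $R$ and the batches, and $\|G\|\le Kb\|R\|^2\le n^3$.

\begin{lemm}\label{lem:replace}
With probability at least $1-e^{-cn}$ over $X$, every $R\in\mathcal N$ satisfies
\begin{equation}\label{eq:replace}
\big\|\mathcal D(R)-b^{-1/2}\,\E_BH_G(\sqrt b\,X^\top R/n)\big\|\le C\sqrt{\log n}\;\chi(R).
\end{equation}
Moreover, for every $R\in\mathcal N$ and every $S$,
\begin{equation}\label{eq:gram}
\E_B\Delta(G,S)\le C\big(\chi(R)+b/n+\|R^\top R/n-S\|\big).
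\end{equation}
\end{lemm}

\begin{proof}
\textbf{Step 1: the drift barely depends on $(I-\Pi)X$.} Fix $R\in\mathcal N$ and a unit $v\in\R^{d\times m}$. Let $f(X)=\langle v,\mathcal D(R)\rangle$. Let $A_k=(D_k\Phi^\circ)^\top v\in\R^{d\times m}$, evaluated at $(X^\top w_0,\dots,X^\top w_{K-1})$, so that $\|A_k\|\le L_\Phi\beta^k$. The $b$ indices of batch $k$ play symmetric roles, hence
\[
\nabla_{x_i}f=\frac1b\sum_k\E_B[N_{k,i}A_k]\,r_i=\frac1n\sum_k\E_B[A_k\mid i_{k,1}=i]\,r_i=\frac1n(\bar A+E_i)\,r_i.
\]
Here $\bar A=\sum_k\E_BA_k$, $E_i=\sum_kE_{k,i}$, and $E_{k,i}=\E_B[A_k\mid i_{k,1}=i]-\E_BA_k$.

The variables $\E_B[A_k\mid i_{k,j}]-\E_BA_k$, for $j=1,\dots,b$, are projections of $A_k$ onto mutually orthogonal subspaces of $L^2$, and they have equal norms. Thus $n^{-1}\sum_i\|E_{k,i}\|^2\le L_\Phi^2\beta^{2k}/b$. Summing over $k$ with the triangle inequality,
\[
\frac1n\sum_i\|E_i\|^2\le\frac Cb,\qquad\max_i\|E_i\|\le C.
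\]
The terms $\bar Ar_i/n$ form the matrix $R\bar A^\top/n$, which $I-\Pi$ annihilates. Since $\|r_i\|^2\le2\log^2n+2(\|r_i\|-\log n)_+^2$, we obtain for \emph{every} $X$
\[
\|(I-\Pi)\nabla f\|^2\le\frac1{n^2}\sum_i\|E_i\|^2\|r_i\|^2\le\frac{C\chi(R)^2}{n}.
\]
The matrices $\Pi X$ and $(I-\Pi)X$ are independent. Gaussian concentration, conditionally on $\Pi X$, gives
\[
\mathbb P\big(|f-\E[f\mid\Pi X]|>u\chi(R)\big)\le2e^{-cnu^2}.
\]
Take $u=C\sqrt{\log n}$, and a union bound over $\mathcal N$ and a $\frac12$-net of the unit vectors $v$. With probability $1-e^{-n}$, we get $\|\mathcal D(R)-\E[\mathcal D(R)\mid\Pi X]\|\le C\sqrt{\log n}\,\chi(R)$ for all $R\in\mathcal N$.

\textbf{Step 2: the conditional mean.} Decompose
\[
X^\top w_k=\sqrt b\,X^\top R/n+X^\top\Pi(w_k-\E_Bw_k)+X^\top q_k.
\]
Given the batches, the first two terms are functions of $\Pi X$. The family $(X^\top q_k)_k$ is independent of $\Pi X$ and has covariance $G\otimes\Sigma$. So \eqref{eq:replace} follows once we show, on the event $\|X\|_\op\le C\sqrt n$, that
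\[
\E_B\|X^\top\Pi(w_k-\E_Bw_k)\|\le C\sqrt b\,\chi(R).
\]
Split $R=R^\flat+R^\sharp$, where $R^\flat$ has the rows of $R$ clipped to norm $\log n$. Then $\|R^\sharp\|=\sqrt n\,\tau(R)$. Also $\|X^\top\Pi\|\le C\sqrt n$, because $\Pi$ has rank at most $m$. The part coming from $R^\flat$ is a normalized sum of $b$ centered i.i.d.\ terms, with second moment at most $(\log n)^2\|X^\top\Pi\|^2/n\le C\log^2n$. The part coming from $R^\sharp$ has expected norm at most
\[
\frac{2\sqrt b}{n}\sum_i\|X^\top\Pi e_i\|\,\|r_i^\sharp\|\le C\sqrt b\,\tau(R).
\]
This proves \eqref{eq:replace}.

\textbf{Step 3: the Gram matrix.} We have $G_{jk}=w_j^\top w_k-(\Pi w_j)^\top(\Pi w_k)$. Since $\tau(R)\le C_0$,
\[
\E_B\|\Pi w_k\|^2\le\frac{b\|R\|^2}{n^2}+\frac1n\sum_i\Pi_{ii}\|r_i\|^2\le\frac{Cb}n+\frac{2m\log^2n}{n}+2\tau(R)^2\le C\Big(\frac bn+\chi(R)\Big).
\]
For $j\ne k$, independence of the batches gives $\E_B\|w_j^\top w_k\|\le b^{-1}(b/n)^2\|R\|^2\le Cb/n$. For $j=k$, write
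\[
w_k^\top w_k=\frac1b\sum_iN_{k,i}\,r_ir_i^\top+\frac1b\sum_iN_{k,i}(N_{k,i}-1)\,r_ir_i^\top.
\]
The second sum has expected norm at most $Cb/n$. The first is an average of $b$ i.i.d.\ matrices with mean $R^\top R/n$. Its clipped part, built from $r_i^\flat r_i^{\flat\top}$, has standard deviation at most $C(\log n)/\sqrt b$. Its remainder has expected norm at most $2n^{-1}\sum_i\|r_i\|\|r_i^\sharp\|\le C\tau(R)$. So each $\E_B\|G_{jk}-1_{j=k}S\|$ is bounded by the right side of \eqref{eq:gram}. The claim follows from $\sum_l\beta^l(l+1)^2\le C$.
\end{proof}

\subsubsection{Linear response}

\begin{lemm}\label{lem:linear}
There is a constant $C_1$ such that, for each $t<t_\circ$, the variable
\[
W_t=\sup_{G\succeq0,\ \|G\|\le n^3}\Big(\big\|b^{-1/2}H_G(\sqrt b\,g_t)-P_\Phi(S_t)g_t\big\|-C_1\sqrt K\,\Delta(G,S_t)\Big)_+
\]
satisfies $\E W_t\le C(\log n)^2\sqrt{b/n}$.
\end{lemm}

\begin{proof}
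Write $S=S_t$, $g=g_t$, $F=S\otimes\Sigma$ and $P=P_{\Phi^\circ}(S)$. Replacing $P_\Phi(S)$ by $P$ costs at most $n^{-4}\|g\|$. Fix $G$, and realize it as the Gram matrix of $q_0,\dots,q_{K-1}\in\R^{mK\times m}$.

\textbf{Step 1: a coupling.} We construct $U_l\in\R^{mK\times m}$ with
\begin{equation}\label{eq:U}
U_j^\top U_l=1_{j=l}I,\qquad\|q_l-U_lS^{1/2}\|\le C\Delta_l.
\end{equation}
The sequence $\Delta_l$ is nondecreasing. While $\Delta_l\le s^2/2$, the Gram matrix of $q_0,\dots,q_l$ is at least $(s^2/2)I$. Let $q_l'$ be the part of $q_l$ orthogonal to the columns of $q_0,\dots,q_{l-1}$. Then $\|q_l-q_l'\|\le\sqrt2\Delta_l/s$, and hence $\|q_l'^\top q_l'-S\|\le2\Delta_l$. So $U_l=q_l'(q_l'^\top q_l')^{-1/2}$ satisfies \eqref{eq:U}, by the square-root inequality. Once $\Delta_l>s^2/2$, complete the orthonormal system arbitrarily. Then \eqref{eq:U} holds because $\|q_l\|+\|S^{1/2}\|\le C(1+\sqrt{\Delta_l})\le C\Delta_l$.

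\textbf{Step 2: the Jacobian of $H_G$.} Let $Y\in\R^{d\times mK}$ have i.i.d.\ $N(0,\Sigma)$ columns. Put $\zeta_l'=Yq_l$ and $\zeta_l=YU_lS^{1/2}$. The $\zeta_l$ are i.i.d.\ $N(0,F)$, and $\bar\zeta=\sum_l\zeta_l$ has covariance $KF$. The matrix $\bar U=\sum_lU_l$ has operator norm $\sqrt K$.

Let $J_l=\E D_l\Phi^\circ(\mu+\zeta')$, so that $DH_G(\mu)=\sum_lJ_l$. Integration by parts gives
\[
\E[\Phi^\circ(\mu+\zeta')\bar\zeta^\top]=DH_G(\mu)F+\sum_lJ_l\Big(\big[(q_l-U_lS^{1/2})^\top\bar US^{1/2}\big]\otimes\Sigma\Big).
\]
By \eqref{eq:U}, the last sum has Frobenius norm at most $C\sqrt{Kd}\,\Delta(G,S)$. By definition, $\E[\Phi^\circ(\zeta)\bar\zeta^\top]=PF$. Bessel's inequality, applied to each output coordinate, gives
\[
\big\|\E[(\Phi^\circ(\mu+\zeta')-\Phi^\circ(\zeta))\bar\zeta^\top]\big\|\le C\sqrt K\big(\E\|\Phi^\circ(\mu+\zeta')-\Phi^\circ(\zeta)\|^2\big)^{1/2}.
\]
By (A3) and \eqref{eq:U}, the last factor is at most $C(\|\mu\|+\sqrt d\,\Delta(G,S))$. Since $\|F^{-1}\|_\op\le C$, we conclude that
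\begin{equation}\label{eq:jac}
\|DH_G(\mu)-P\|\le C\sqrt K\big(\|\mu\|+\sqrt d\,\Delta(G,S)\big)\qquad\text{for all }\mu.
\end{equation}

\textbf{Step 3: Poincar\'e.} The map $f_G(\omega)=b^{-1/2}H_G(\sqrt b\,g)-Pg$ changes sign under $\iota$, so it has mean zero. By the chain rule, Lemma~\ref{lem:ref}(b) and \eqref{eq:jac},
\[
\E\|f_G\|^2\le\frac Cn\,\E\|DH_G(\sqrt b\,g)-P\|^2\le CK\Big(\frac bn+\Delta(G,S)^2\Big).
\]

\textbf{Step 4: uniformity in $G$.} We have $\|f_G-f_{G'}\|\le C\sqrt d\,\|G^{1/2}-G'^{1/2}\|$, and $\Delta(\cdot,S)$ is $C$-Lipschitz. So, at a cost of $C/n$, we may restrict $G^{1/2}$ to an $n^{-4}$-net. This net has at most $e^{C\log^3n}$ points. Each $\|f_G\|$ is $C/\sqrt n$-Lipschitz in $\omega$. Hence the expected maximum over the net of $(\|f_G\|-\E\|f_G\|)_+$ is at most $C\sqrt{(\log n)^3/n}$. Together with Step 3, this proves the lemma.
\end{proof}

\subsubsection{Proof of the main result}

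\textbf{Step 1: the drift near the reference.} Let $\Omega'$ be the part of $\Omega$ on which \eqref{eq:replace} holds. On $\Omega'$, take $t<t_\circ$ and any $\theta$ with $\|\theta-\bth_t\|\le1$. Let $R\in\mathcal N$ be nearest to $R(\theta)$. By \eqref{eq:second}, $\|\mathcal D(R)-\mathcal D(R(\theta))\|\le C/n$. Each of
\[
|\tau(R)-\tau(\bar R_t)|,\qquad\|R^\top R-\bar R_t^\top\bar R_t\|/n,\qquad\|X^\top R/n-g_t\|
\]
is at most $C\|\theta-\bth_t\|+C/n$. Apply in turn \eqref{eq:replace}, the Lipschitz property of $H_G$, the definition of $W_t$, and \eqref{eq:gram}. The result is
\begin{equation}\label{eq:drift}
\|\mathcal D(R(\theta))-P_\Phi(S_t)\nabla L(\bth_t)\|\le C\sqrt{\log n}\,\|\theta-\bth_t\|+\mathcal E_t,
\end{equation}
where
\[
\mathcal E_t=W_t+C\sqrt{\log n}\,\big(\chi(\bar R_t)+b/n+\|\bar R_t^\top\bar R_t/n-S_t\|\big)
\]
does not depend on $\theta$. Lemmas~\ref{lem:ref} and~\ref{lem:linear} give $\E\mathcal E_t\le C(\log n)^2\sqrt\delta$.

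\textbf{Step 2: averaging over batches.} Fix $\omega\in\Omega'$. In this step, $L^2$ norms are over the batches. Let $t^*$ be the smaller of $t_\circ$ and the first $t$ with $\|\theta_t-\bth_t\|>1$. The event $\{j<t^*\}$ is determined before batch $j$ is drawn. Hence \eqref{eq:second}, (A3) and $\Phi(0)=0$ give
\begin{equation}\label{eq:step}
\|\xi_j1_{j<t^*}\|_{L^2}\le C\sqrt n,\qquad\|(\theta_{j+1}-\theta_j)1_{j<t^*}\|_{L^2}\le C\eta\sqrt{n/b}.
\end{equation}

For $u\ge K$, let $\Psi_u$ be the value of $\Phi^\circ$ on the scaled gradients of batches $u,u-1,\dots,u-K+1$, all evaluated at the frozen point $\theta_{u-K}$. For each $k<K$, apply \eqref{eq:second} to $(R(\theta_{u-k})-R(\theta_{u-K}))1_{u-k<t^*}$, which is independent of batch $u-k$. With \eqref{eq:trunc} and \eqref{eq:step}, this yields
\[
\big\|(\Phi(\xi_u,\xi_{u-1},\dots)-\Psi_u)1_{u<t^*}\big\|_{L^2}\le CK\eta n/\sqrt b+Cn^{-5}.
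\]
After multiplying by $\eta/\sqrt b$ and summing over at most $T/\eta$ steps, these errors total at most $CK\delta$.

The variables $\big(\Psi_u-\sqrt b\,\mathcal D(R(\theta_{u-K}))\big)1_{u-K<t^*}$ have second moment at most $Cn$. Along each residue class of $u$ modulo $K$ they are martingale differences, because the windows of batches are disjoint and $\theta_{u-K}$ precedes its window. Apply Doob's inequality in each class. The largest partial sum, multiplied by $\eta/\sqrt b$, then has $L^2$ norm at most $CK\sqrt{\eta n/b}$.

By \eqref{eq:step}, the first $K$ steps contribute at most $CK\delta$. Altogether,
\[
\mathcal M:=\max_{t\le t^*}\Big\|\theta_t-\theta_0+\eta\sum_{0\le u<t-K}\mathcal D(R(\theta_u))\Big\|\quad\text{satisfies}\quad\E_B\mathcal M\le CK\sqrt\delta.
\]

\textbf{Step 3: Gronwall.} The last $K$ steps of \eqref{eq:ref} before time $t$ have total length at most $CK\eta\le CK\delta$. So \eqref{eq:drift} gives, for $t\le t^*$,
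\[
\|\theta_t-\bth_t\|\le\mathcal M+CK\delta+\eta\sum_{u<t_\circ}\mathcal E_u+C\eta\sqrt{\log n}\sum_{u<t}\|\theta_u-\bth_u\|.
\]
Gronwall's inequality yields $\E[1_{\Omega'}\max_{t\le t^*}\|\theta_t-\bth_t\|]\le e^{C\sqrt{\log n}}\sqrt\delta$, after absorbing powers of $\log n$. If $t^*<t_\circ$, this maximum already exceeds $1$. So it always dominates the truncated maximum in the theorem. Finally, the complement of $\Omega'$ has probability at most $Ce^{-cn}\le\sqrt\delta$. \qed

\begin{remark}
Adam's bias correction changes $\Phi$ at step $t$ by at most $C\beta_2^{t/2}\sqrt d$. This preserves \eqref{eq:step} and adds at most $C\delta$ to $\mathcal M$, so the results also hold with it.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:ex} and Corollary~\ref{cor:nn}}

All three maps are odd. We verify (A3) with $\beta=\sqrt{\beta_2}$. A dot denotes the derivative along a perturbation $\dot\xi$.

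\paragraph{Diagonal family.} In each entry, Cauchy--Schwarz and $\beta_1^2<\beta_2$ give $|M|\le C\sqrt v$. The derivatives of $M$ and of $\sqrt v$ are both at most $\sum_k\beta^k|\dot\xi_k|$ in absolute value. Hence $|\dot\Phi|\le C\lambda^{-2p}\sum_k\beta^k|\dot\xi_k|$ entrywise, which gives (A3).

For any $m$, the Jacobians of $\Phi$ are diagonal, and so is $P_\Phi$. Consider an entry whose noise has standard deviation $\varsigma$. Integrate by parts in that entry, and use that $v$ is even in each lag. The corresponding diagonal element of $P_\Phi$ is
\[
\sum_ka_k\,\E\frac{z_k^2}{(\varsigma\sqrt{\bar v}+\lambda)^{2p}}.
\]
With $p=1/2$ and $\varsigma^2=\Sigma_{ii}(S_t)_{jj}$, Theorem~\ref{th:main} gives Corollary~\ref{cor:nn}.

For part (a), take $\varsigma^2=\rho^2\Sigma_{ii}$. The variable $\bar v$ is at least a constant times a $\chi^2_4$ variable independent of $z_k$. So $\E[z_k^2\bar v^{-3/2}]\le C$ uniformly in $k$. The element above therefore equals $c_p\rho^{-2p}\Sigma_{ii}^{-p}+O(\lambda)$, uniformly in $i$ and $\rho\in J$, where $c_p=\sum_ka_k\E[z_k^2\bar v^{-p}]\in(0,\infty)$.

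\paragraph{Kronecker family.} From the definitions, $\|A^{-1/2}\xi_k\|_\op^2\le d_2/\tilde a_k$ and $\|\xi_kB^{-1/2}\|_\op^2\le d_1/\tilde a_k$. The number $\|A^{-1/4}\xi_kB^{-1/4}\|_\op^2$ is the spectral radius of $(\xi_kB^{-1/2})^\top(A^{-1/2}\xi_k)$, so it is at most $\sqrt d/\tilde a_k$. Since $\sum_ka_k/\sqrt{\tilde a_k}<\infty$,
\begin{equation}\label{eq:heinz}
\|A^{-1/4}MB^{-1/4}\|_\op\le Cd^{1/4}.
\end{equation}
Write $A=\lambda I+YY^\top$, where $Y$ concatenates the blocks $\sqrt{\tilde a_k/d_2}\,\xi_k$. Work in an eigenbasis of $A$, with eigenvalues $\alpha_i\ge\lambda$. The rows of $Y$ are then orthogonal, with norms at most $\sqrt{\alpha_i}$. Hence
\[
|\dot A_{ij}|\le\max(\alpha_i,\alpha_j)^{1/2}(|E_{ij}|+|E_{ji}|)\quad\text{for a matrix $E$ with }\|E\|\le\|\dot Y\|.
\]
The divided difference of $\alpha^{-p}$ at $(\alpha_i,\alpha_j)$ is at most $\min(\alpha_i,\alpha_j)^{-p}/\max(\alpha_i,\alpha_j)$ in absolute value. So the derivative of $A^{-p}$, multiplied on the right by $A^{1/4}$, has norm at most
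\[
2\lambda^{-p-1/4}\|\dot Y\|\le Cd^{-1/4}\sum_k\beta^k\|\dot\xi_k\|.
\]
Together with \eqref{eq:heinz} and $\|B^{1/4-p}\|_\op\le C$, this bounds the term of $\dot\Phi$ in which $A$ is differentiated. The term for $B$ is symmetric, and the term for $M$ is immediate. This proves (A3).

The matrices $A$ and $B$ are even in each $\zeta_k$. So the $k$th term of \eqref{eq:P} is $a_k\E D_k(A^{-p}\zeta_kB^{-p})$. This Jacobian is the map $\theta\mapsto A^{-p}\theta B^{-p}$ plus a remainder of operator norm at most $C_\lambda\tilde a_k\|\zeta_k\|_\op^2/d_2$. Here $C_\lambda$ does not depend on $\beta_2$. Since $\E\|\zeta_k\|_\op^2\le Cd_2$, the remainders contribute at most $C_\lambda(1-\beta_2)$.

For a unit vector $u$, the variable $u^\top Au-\lambda$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most $C(1-\beta_2)/d_2$, and their sum is at most $C$. Bernstein's inequality and a net of $9^{d_1}$ unit vectors give $\E\|A-\E A\|_\op\le C\sqrt{1-\beta_2}$. The same holds for $B$. The map $A\mapsto A^{-p}$ is Lipschitz in operator norm on $\{A\succeq\lambda I\}$. Thus $P_\Phi(\rho^2)$ is within $C_\lambda\sqrt{1-\beta_2}$ of the map
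\[
\theta\mapsto(\lambda I+\rho^2\Sigma_L)^{-p}\,\theta\,(\lambda I+\rho^2\Sigma_R)^{-p}.
\]
The spectra of $\Sigma_L$ and $\Sigma_R$ lie in $[1/\kappa,\kappa]$, so (b) follows with $h(\rho)=\rho^{-4p}$. If $\Sigma$ is a Kronecker product, then $\Sigma_L$ and $\Sigma_R$ are multiples of its factors.

\paragraph{Muon.} Write $\Phi=\phi_\lambda(M)$. Let $s_i$ be the singular values of $M/\sqrt{d_2}$, and let $f(u)=u/\sqrt{u^2+\lambda}$. By the standard formula for the derivative of a singular-value map, $D\phi_\lambda$ is symmetric, its eigenvectors do not depend on $\lambda$, and its eigenvalues are
\[
f'(s_i),\qquad\frac{f(s_i)-f(s_j)}{s_i-s_j},\qquad\frac{f(s_i)+f(s_j)}{s_i+s_j},\qquad\frac{f(s_i)}{s_i}.
\]
These lie in $[0,\lambda^{-1/2}]$, which gives (A3). They also give $\|D\phi_0\|_\op\le s_{\min}^{-1}$ and $\|D\phi_\lambda-D\phi_0\|_\op\le\lambda s_{\min}^{-3}$.

Under Gaussian noise, $M$ has the law of $a\rho x$, where $a^2=\sum_ka_k^2$. Hence $P_\Phi(\rho^2)=(a\rho)^{-1}\E D\phi_{\lambda/(a\rho)^2}(x)$. Write $x=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$, with $Z$ standard Gaussian and both factors having spectrum in $[1/\kappa,\kappa]$. By \cite[Proposition A.3]{hmt}, $\mathbb P(\|Z^\dagger\|_\op\ge u)\le(e\sqrt{d_2}/(ku))^k$ with $k=d_2-d_1+1$. So $\E s_{\min}^{-3}\le C$ at $M=x$. Therefore $a\rho P_\Phi(\rho^2)=P+O(\lambda)$, where $P=\E D\phi_0(x)\preceq CI$.

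For the lower bound, let $N$ and $N_0$ be the projections onto the kernels of $x$ and $Z$. The last family of eigenvalues gives $\langle\theta,D\phi_0(x)\theta\rangle\ge\|\theta N\|^2/s_{\max}$. We have $N\succeq\lambda_{\min}(\Sigma_2)\Sigma_2^{-1/2}N_0\Sigma_2^{-1/2}$ and $s_{\max}\le C\|Z\|_\op/\sqrt{d_2}$. Finally, $N_0$ is independent of $\|Z\|_\op$ and has mean $(1-d_1/d_2)I$. Hence $P\succeq cI$. \qed

\subsection{Proof of Theorem~\ref{th:risk}}

We apply Theorem~\ref{th:main} with $s/2$ in place of $s$, and with $T$ chosen below. Write $S_t=\rho_t^2$ and $h_t=h(\rho_t)$. Poincar\'e gives $\Sigma_\theta\preceq\kappa^2I$, so $\rho_0\le\rho_+-1$. Work on the event $\Omega\cap\{XX^\top\succeq cnI\}$. In this proof, $c$ and $C$ depend only on $\gamma,\kappa,\kappa'$.

\textbf{Step 1: the tolerance is reached.} Suppose $\rho_t\in[s/2,\rho_+]$. Then $P_\Phi(S_t)=h_t(P+E_t)$ with $\|E_t\|_\op\le\nu$. The matrix $X(P+E_t)X^\top/n$ has bounded norm, and its symmetric part is at least $cI$. Since $\eta\to0$,
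\begin{equation}\label{eq:contract}
\|\bar R_{t+1}\|\le(1-c\eta h_t)\|\bar R_t\|.
\end{equation}
As in Lemma~\ref{lem:ref}, the complement of our event contributes $o(1)$ to $\rho_t^2$, uniformly in $t\le t_\circ$. By induction, $\rho_t^2\le e^{-c\eta t\inf h}\rho_0^2+o(1)\le\rho_+^2$ for all $t\le t_\circ$. Choosing $T$ large therefore ensures $\rho_{t_\circ}<s/2$. Lemma~\ref{lem:ref}(c) and Theorem~\ref{th:main} now show that, with probability tending to one,
\[
t_s\le t_\circ,\qquad\|\theta_{t_s}-\bth_{t_s}\|\le s,\qquad\|\bar R_{t_s}\|\le2s\sqrt n.
\]

\textbf{Step 2: the interpolant.} Telescoping \eqref{eq:contract} gives $\sum_t\eta h_t\|\bar R_t\|\le C\sqrt n$. So the terms $E_t$ contribute at most $C\nu$ to $\bth_{t_s}$. The remaining part $\theta'$ lies in the range of $PX^\top$, and every such vector satisfies
\begin{equation}\label{eq:range}
\theta'-\hat\theta_P=PX^\top(XPX^\top)^{-1}(X\theta'-y).
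\end{equation}
Since $\|X\theta'-y\|\le C(s+\nu)\sqrt n$, we get $\|\theta_{t_s}-\hat\theta_P\|\le C(s+\nu)$. All these vectors are bounded, so the two risks also differ by at most $C(s+\nu)$.

\textbf{Step 3: its risk.} We use \cite[Theorem 2]{hastie} in the following form. Take Gaussian features whose covariance $\Sigma'$ has spectrum in a fixed compact subset of $(0,\infty)$, a deterministic teacher $u$ of bounded norm, and $d/n\to\gamma>1$. Let $Q'=(I+\vartheta\Sigma')^{-1}$ with $\tr(I-Q')=n$, and let $\pi=\tr[(I-Q')^2]/n$. Then the risk of the minimum $\ell_2$ norm interpolant, averaged over the label noise, is
\[
\frac{u^\top\Sigma'Q'^2u+\sigma^2\pi}{1-\pi}+o_P(1).
\]
Apply this conditionally on $\theta^*$, with $\Sigma'=P^{1/2}\Sigma P^{1/2}$ and $u=P^{-1/2}\theta^*$. Then $\pi=\pi_P$, and $u^\top\Sigma'Q'^2u=\|Q\Sigma^{1/2}\theta^*\|^2$. For $X$ in our event, both $\|Q\Sigma^{1/2}\theta^*\|$ and $\mathcal R(\hat\theta_P)^{1/2}$ are $C/\sqrt n$-Lipschitz in $(z,\varepsilon)$, so they concentrate. Hence $\mathcal R(\hat\theta_P)=\mathcal B(P)+\mathcal V(P)+o_P(1)$. \qed

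\subsection{Proof of Corollary~\ref{cor:sep}}

Part (a) combines Proposition~\ref{prop:ex} with Theorem~\ref{th:risk}, since rescaling $P$ changes neither $\hat\theta_P$ nor $Q$. Part (b) follows from \eqref{eq:range} and Step 3 above, with $P=I$.

Monotonicity of $V_p$ is due to \cite[Proposition 5]{amari}; we check that it is strict. Let $\Lambda$ follow the limiting spectral law. Put $Y_p=\vartheta_p\Lambda^{1-p}/(1+\vartheta_p\Lambda^{1-p})$, with $\vartheta_p$ chosen so that $\E Y_p=1/\gamma$. Then $\pi_{\Sigma^{-p}}\to\gamma\E Y_p^2$. For $p<p'$, the difference $Y_p-Y_{p'}$ has mean zero and changes sign once as a function of $\Lambda$, from negative to positive. The sum $Y_p+Y_{p'}$ is strictly increasing in $\Lambda$. Let $y_0$ be its value at the crossing. Then
\[
\E Y_p^2-\E Y_{p'}^2=\E\big[(Y_p-Y_{p'})(Y_p+Y_{p'}-y_0)\big]>0.
\]
Finally, $Y_1=1/\gamma$ gives $V_1=\sigma^2/(\gamma-1)$. \qed

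\subsection{Proof of Corollary~\ref{cor:noadapt}}

In least squares, $\bth_t=A_ty$ for a $d\times n$ matrix $A_t$ determined by $X$ and $S_0,\dots,S_{t-1}$. So $S_t$ and $\E\mathcal R(\bth_t)$ are expectations of quadratic forms in $(\theta^*,\varepsilon)$. By induction, they depend on the prior only through $\Sigma_\theta$.

On $\Omega$, the risk $\mathcal R(\bth_t)$ is $C/\sqrt n$-Lipschitz in $\omega$, so it concentrates around its mean as in Lemma~\ref{lem:ref}(c). It also changes by at most $C\eta$ per step there. A finite grid in $\eta t$ then makes the concentration uniform over $t\le t_\circ$, and Theorem~\ref{th:main} transfers it to $\theta_t$.

Finally, let $\Sigma=\Sigma_\theta=I$. The matrix $A_tX$ has rank at most $n$, so $\E\mathcal R(\bth_t)\ge\E\|I-A_tX\|^2/d\ge1-n/d$. \qed

\end{document}
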